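# The Limits of Leveraged Matrix Completion with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling by leverage scores completes a noiseless $n\times n$ matrix of rank $r$ from $nr\,\mathrm{polylog}(n)$ entries. Huang, Liu, Du and Tao state that nuclear norm plus $\ell_1$ minimization keeps this rate when a constant fraction of the sample is corrupted at random, and they leave the lower bound open. We show that the statement is false and determine how much of it can be saved. Let a nonadaptive sampler know the exact scores and correlate its observations arbitrarily, and let the program weight its rows, columns and entries freely. For every fixed corruption rate in $(0,1/2)$, the optimal number of entries is then $\Theta(nr\log n+r^4)$. The near-linear rate is thus attainable up to rank about $n^{1/3}$ and no further. The lower bound holds for every penalty on the singular values, convex or not. We also prove a bound for more general decoders: for an absolute $c>0$ and $r^2\le n\le r^{2+c}$, low-degree tests fail on every pattern of $nr^{1+c}$ entries. This exceeds the $r^3$ queries that planted clique instances can force.

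## I. Introduction

Robust matrix completion asks for a low-rank matrix $L\in\mathbb R^{n\times n}$ from observations
$$X_{ij}=L_{ij}+S_{ij},\qquad (i,j)\in O,$$
where $S$ is an unknown matrix of gross errors. The standard decoder [4] is
$$\min_M\ \|M\|_*+\lambda\sum_{(i,j)\in O}|X_{ij}-M_{ij}|. \tag{1}$$

Without errors, $O(nr\log^2n)$ entries suffice if each is observed independently, with probability proportional to the sum of its row and column leverage scores [2]. Huang, Liu, Du and Tao [1, Theorem 1] state the same guarantee for (1) when each observation is corrupted with a small constant probability. They name the sampling lower bound as an open problem.

Their setting has two distinctive features. The sampling law is designed, and the leverage scores are the only structural information available. This suggests two questions: *(1) how many entries does the best score-based design need, if (1) may be reweighted to suit it?* and *(2) where that number is far above $nr$, can another efficient decoder bring it back to $nr$?*

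Our contributions are as follows.

- **A quartic lower bound.** Every design needs $\Omega(r^4)$ entries, for all weights and all penalties on the singular values. Independent leveraged sampling needs $\Omega(nr^2)$ entries once $r^2\gg\log n$, which refutes [1, Theorem 1] for every $\lambda$ (Theorem 1).
- **A matching design.** A dense core together with a few whole rows and columns lets one weighted convex program succeed from $O(nr\log n+r^4)$ entries. It tolerates any corruption rate below $1/2$ and arbitrary error values. Both terms are optimal up to constants (Theorem 2 and Corollary 1).
- **A super-cubic bound for low-degree decoders.** In a polynomial range of ranks below $\sqrt n$, where the convex program does succeed from $O(r^4)$ entries, low-degree tests fail on every pattern of $nr^{1+c}$ entries (Theorem 3).

Section II reviews earlier work and Section III fixes the model. Section IV states the results, Section V proves Theorem 1, and Section VI concludes. The remaining proofs are in the appendices.

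## II. Related Work

**Notations:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms. $M^*$ is the transpose of $M$, $M_i$ is its $i$-th row, and $\mathbf 1_\Omega$ is the indicator matrix of $\Omega$. A *line* is a row or a column.

### A. Theory

For noiseless data, Hariri [3] recently settled the design problem. With exact scores and $r\ge2$, the optimal counts are $\Theta(nr\log n)$ for independent sampling and $\Theta(nr\log r)$ for arbitrary nonadaptive designs, both capped at $n^2$.

With a constant fraction of errors, the guarantees in [4]–[6] depend on the *joint* incoherence $n^2\|UV^*\|_\infty^2/r$ of the singular vectors. This quantity can equal $r$ even when all leverage scores are equal. Chen [7] used planted clique to show that the dependence cannot be removed efficiently. That obstruction concerns ranks above $\sqrt n$. Chen and Xu [8] proved related failure results for a convex relaxation in planted block models. Neither work optimizes over sampling patterns or weights.

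The closest lower bound for arbitrary patterns is due to Mardia, Verchand and Wein [9]. For a planted clique of size $n/r\ge n^{1/2+\Omega(1)}$, they show that the threshold for nonadaptive low-degree detection is $r^{3+o(1)}$ queries. Since $r^3\le nr$ in this range, their bound is compatible with a near-linear rate. Theorem 3 goes beyond it. Table I compares the completion bounds.

**Table I.** Sample bounds when all leverage scores are equal (asymptotically, in the last row).

| Source | Errors | Sampling | Decoder | Entries |
|---|---|---|---|---|
| [2] | no | independent | nuclear norm | $O(nr\log^2n)$ |
| [3] | no | best design | any | $\Theta(nr\log r)$ |
| [5] | yes | independent, uniform | (1) | $O(nr^2\log^2n)$ |
| Theorem 1 | yes | independent, uniform | (2) | $\Omega(nr^2)$ if $r^2\gg\log n$ |
| Corollary 1 | yes | best design | (2) | $\Theta(nr\log n+r^4)$ |
| Theorem 3 | yes | best design | low degree | $>nr^{1+c}$ if $r^2\le n\le r^{2+c}$ |

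### B. Algorithm

*1) Regularization-based methods.* Schatten quasi-norms, truncated and capped nuclear norms, and rank constraints all depend only on the singular values. Theorem 1 covers each of them when paired with an $\ell_1$ loss. Row and column weights that flatten the leverage scores are used in [2] and [13].

*2) Row and column methods.* The idea of decoding a submatrix and extending it by $\ell_1$ regression appears in [10] and [11]; see also robust CUR decomposition [12]. Our design follows this idea. We find the optimal sizes of its two parts and carry out both steps in a single convex program.

## III. Preliminary

**Definition 1 (Leverage scores).** If $L=U\Sigma V^*$ is a compact SVD of rank $r$, put $\mu_i=\frac nr\|U_i\|^2$ and $\nu_j=\frac nr\|V_j\|^2$. The coherence $\mu$ is the largest of these numbers. The scores are *flat* if they all equal $1$.

**Model 1.**

- A *design* draws a set $O\subseteq[n]^2$ from any distribution determined by $n$, $r$, $q$ and the scores. It has *budget* $N$ if $|O|\le N$ always.
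- Each element of $O$ belongs to $\Omega$ independently with probability $q\in(0,1/2)$.
- $S$ vanishes off $\Omega$ and takes arbitrary values on $\Omega$.

We enlarge (1) to
$$\min_M\ F(M):=\Phi(D_1MD_2)+\sum_{(i,j)\in O}\lambda_{ij}|X_{ij}-M_{ij}|. \tag{2}$$
Here $\Phi$ is any function of the singular values, possibly taking the value $+\infty$. The matrices $D_1,D_2$ are positive diagonal, and $\lambda_{ij}\ge0$. These weights are drawn together with $O$, before any value is read. We call the second term the *loss*. We say that $L$ is *recovered* if it is the unique minimizer.

**Definition 2 (Degeneracy).** Let $d(O)$ be the largest $d$ such that some nonempty submatrix has at least $d$ observed entries in each of its lines.

Thus $d(O)\le\sqrt{|O|}$, and $d(O)$ is at most the largest number of observations in a row.

## IV. The Sample Complexity of Leveraged Completion with Noise

### A. Main Result

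**Theorem 1.** *Let $r$ divide $n$, and fix any design and weights for flat scores. For every $d>0$ there are a rank-$r$ matrix $L$ with flat scores and a constant $b>0$ such that, with $S=b\mathbf 1_\Omega$ and any $\Phi$,*
$$\mathbb P\{L\text{ is recovered}\}\le\mathbb P\{d(O)>d\}+\frac3r\sqrt{\frac dq}+\frac3{q\sqrt r}. \tag{3}$$
*For $\Phi=\|\cdot\|_*$, one can take $b=1$ and a $0/1$ matrix $L$ whose nonzero singular values are equal.*

*Proof sketch:* Take $L$ block diagonal with a hidden partition. Moving the singular value of one block onto the corrupted entries of a single line does not increase the penalty. It lowers the loss unless the normalized weight matrix has spectral norm about $r$ times its typical largest line norm. This requires degeneracy of order $r^2$. The full proof is in Section V.

**Remark 1.** Suppose $r\ge144/q^2$ and the budget is $N$. Taking $d=\sqrt N$ shows that success probability $1/2$ requires
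$$N\ge(qr^2/144)^2. \tag{4}$$
The proof allows $\Phi$, and hence the overall trade-off parameter, to be tuned after seeing the data.

**Remark 2.** For flat scores, leveraged sampling is uniform sampling at some rate $p$. By a Chernoff bound, $d(O)\le2pn+2\log n$ with probability at least $1-1/n$. Hence $pn^2=\Omega(nr^2)$ is necessary when $r^2\gg\log n$.

Now take $n=r^4$, any fixed $q$, and the rate $p=2c_pr\log^2n/n$ of [1, Theorem 1]. All error signs are $+1$, as the model of [1] permits. The right side of (3) is $O(\log r/\sqrt r)$, so that theorem fails for every $\lambda$. One gap in its proof is the final entrywise bound on the dual certificate. That bound claims a factor of order $1/(\sqrt n\log n)$ where the hypothesis gives only $1/\log^2n$.

### B. An Optimal Sampling Procedure

Theorem 1 forces the sample to contain a part with about $r^2$ observations per line. One such part is enough. Let $C$ be a large absolute constant, and put
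$$\theta=1-2q,\qquad K_0=C\theta^{-2}\log n,\qquad K=C\theta^{-2}(r+\log n).$$

**Algorithm 1: Leveraged sampling with a dense core**

1. Put $\ell_i=(\mu_i+1)r/n$. Using one independent uniform variable per row, draw nested sets $I_0\subseteq I$ that contain $i$ with probabilities $K_0\ell_i$ and $K\ell_i$.
2. Let $A_0$ and $A$ be diagonal, with entries $(K_0\ell_i)^{-1/2}$ on $I_0$ and $(K\ell_i)^{-1/2}$ on $I$, respectively, and zero elsewhere.
3. Construct $J_0\subseteq J$ and $B_0,B$ from the column scores in the same way.
4. Observe $O=(I\times J)\cup(I_0\times[n])\cup([n]\times J_0)$.
5. Obtain $D_1,D_2$ from $A,B$ by replacing the zero diagonal entries with $\epsilon=n^{-6}$. With $\tau=n^{-9}$, set
$$\lambda_{ij}=\frac4{\theta K}A_{ii}B_{jj}+\tau\big((A_0)_{ii}+(B_0)_{jj}\big).$$
6. Solve (2) with $\Phi=\|\cdot\|_*$.

**Theorem 2.** *Let $L$ have rank $r$, and suppose $2\mu rK\le n$. With probability $1-O(n^{-5})$, Algorithm 1 observes at most $16K^2r^2+8K_0nr$ entries and recovers $L$ simultaneously for all $S$ supported in $\Omega$.*

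*Proof sketch:* On each of the three observed rectangles, the clean entries outweigh the corrupted ones up to a nuclear norm remainder. The core absorbs almost all of the subgradient of the penalty, and the whole rows and columns determine the rest of the matrix. The full proof is in Appendix A.

For fixed $q$ the count is $O(nr\log n+r^4)$. The first term is necessary for every decoder.

**Proposition 1.** *Let $r$ divide $n\ge8$. If some decoder recovers every rank-$r$ matrix with flat scores with probability at least $1/2$ from budget $N$, then $N\ge nr\log n/(8\log(1/q))$.*

This is proved in Appendix B. Combining it with (4) and Theorem 2 gives the answer to our first question. For $r<144/q^2$, the term $nr\log n$ already dominates $r^4$ up to a constant.

**Corollary 1.** *Fix $q\in(0,1/2)$. Let $r$ divide $n$, with $2rK\le n$. In the worst case over scores with $2\mu rK\le n$, the least budget at which some design and some program (2) succeed with probability at least $1/2$ is*
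$$\Theta(nr\log n+r^4).$$

**Remark 3.** For flat scores and $r^3\le n\log n$, Algorithm 1 observes each entry with probability $O(r\log n/n)$. This is below the rate in [1]. The improvement over the $nr^2$ bound of Remark 2 comes from correlating the observations.

**Remark 4.** Some restriction on coherence is unavoidable. Apply Theorem 1 inside an $(n/\mu)\times(n/\mu)$ corner, with $L$ zero elsewhere and $d=n/\mu$. For large $r$, recovery by (2) then requires $\mu r^2=O(n/q)$, even if every entry is observed.

### C. Other Efficient Decoders

A function of the observations has *degree at most $D$* if it is a sum of functions of at most $D$ entries each. This includes all polynomials of degree $D$. Logarithmic degree is a standard proxy for efficient computation, used for sampling problems in [9].

**Theorem 3.** *There is an absolute $c>0$ with the following property. Fix $q\in(0,1/2)$, and let $r\to\infty$ with $r\mid n$ and $r^2\le n\le r^{2+c}$. There are a fixed rank-$r$ matrix $L^\circ$ with flat scores and a random matrix $L$ such that:*

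*(a) With probability $1-o(1)$, $L$ differs from $L^\circ$, has rank $(1+o(1))r$, and has coherence $1+o(1)$.*

*(b) For every $O$ with $|O|\le r^{3+2c}$, there are error values in Model 1, giving data laws $\mathbb Q$ for $L^\circ$ and $\mathbb P$ for $L$, and an event $\mathcal G$ of probability $1-o(1)$, such that*
$$\big|\mathbb E_{\mathbb P}[f\mid\mathcal G]-\mathbb E_{\mathbb Q}f\big|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}$$
*for all $f$ of degree at most $D=o\big((\log r/\log\log r)^2\big)$. The bounds are uniform in $O$ and $f$.*

*Proof sketch:* We plant a small block whose nonzero entries contain no large rectangle. The errors cancel all low-order correlations among heavily sampled lines. The absence of large rectangles makes the higher-order correlations too weak to detect. The full proof is in Appendix C.

**Remark 5.** We have $nr^{1+c}\le r^{3+2c}$, and an exact decoder would distinguish $\mathbb P$ from $\mathbb Q$. The law of $L$ does not depend on $O$, so randomized designs are covered. The conditioning on a likely event follows [9].

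Theorem 3 has a narrower scope than Theorem 1 in some respects. It is a theorem about low-degree tests and only evidence about all polynomial-time algorithms. The sampler knows that the scores are at most $1+o(1)$, but not their exact values. The error values depend on $O$ and may be zero. The constant $c$ is very small.

## V. Proof of Theorem 1

Partition the rows into $r$ equal parts $\mathcal R_a$ and the columns into $r$ equal parts $\mathcal C_a$, uniformly and independently. Let $E_a$ be the indicator of $\mathcal R_a\times\mathcal C_a$, and put
$$L_\delta=E_1+\delta\sum_{a\ge2}E_a,\qquad\delta>0.$$
Each $L_\delta$ has rank $r$ and flat scores. The partitions are therefore independent of $O$, $\Omega$ and the weights.

Write $D_1E_1D_2=\sigma uv^*$ with nonnegative unit vectors $u,v$. Let $\Lambda=(\lambda_{ij})$, extended by zero off $O$, and let $W=D_1^{-1}\Lambda D_2^{-1}$. Then $\langle\Lambda,E_1\rangle=\sigma u^*Wv$.

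### A. Sufficient Condition for Failure

**Lemma 1.** *Suppose that $W$ has a zero row, or that some nonnegative rank-one matrix $Z$ supported in $\Omega$ satisfies*
$$\|Z\|_F=1,\qquad\langle W,Z\rangle>u^*Wv. \tag{5}$$
*Then $L_1$ is not recovered for $\Phi=\|\cdot\|_*$ and $S=\mathbf 1_\Omega$. Moreover, for all sufficiently small $\delta$, $L_\delta$ is not recovered for $S=\delta^{-1}\mathbf 1_\Omega$ and any $\Phi$.*

*Proof.* If $W$ has a zero row, negating that row of $L_\delta$ changes neither term of (2).

Otherwise put $Z'=\sigma D_1^{-1}ZD_2^{-1}$ and $H=Z'-E_1$. Let $s>0$ satisfy $sZ'\le S$ entrywise. Adding $sH$ to the true matrix changes the loss by
$$-s\langle\Lambda,Z'\rangle+s\langle\Lambda,E_1\rangle=-s\sigma\big(\langle W,Z\rangle-u^*Wv\big)<0. \tag{6}$$

The blocks have disjoint rows and disjoint columns, so for $s\le1$,
$$\|D_1(L_1+sH)D_2\|_*\le\big(\|D_1L_1D_2\|_*-s\sigma\big)+s\sigma.$$
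A small $s$ proves the first claim.

For the second, choose orthogonal $Q_1,Q_2$ with $Q_1uv^*Q_2=Z$, and put
$$M_\delta=D_1^{-1}Q_1D_1L_\delta D_2Q_2D_2^{-1}.$$
The penalties at $M_\delta$ and $L_\delta$ are equal, and $M_\delta-L_\delta\to H$ as $\delta\to0$. For small $\delta$, (6) applies with $s=1$. The loss is Lipschitz with a constant independent of $\delta$, so it is eventually smaller at $M_\delta$ than at $L_\delta$. ∎

### B. Construction of the Competitor

Condition on $O$ and the weights, and assume $d(O)\le d$. Let $h=\lceil\sqrt r\rceil\le n$. Let $\mathcal H$ consist of the $h$ lines of $W$ with largest Euclidean norm, and let $\rho$ be the smallest norm among them. If $\rho=0$, then $W$ has a zero row and Lemma 1 applies. Assume $\rho>0$.

For a line in $\mathcal H$, the fraction of its squared norm that lies in $\Omega$ takes values in $[0,1]$ and has mean $q$. It is therefore at least $q/2$ with probability at least $q/2$. At least $h/2$ lines of $\mathcal H$ are parallel, and their fractions are independent. So, except with probability $e^{-qh/4}$, some line has fraction at least $q/2$.

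Restrict $W$ to the corrupted entries of that line and normalize. This gives a nonnegative rank-one $Z$, supported in $\Omega$, with
$$\|Z\|_F=1,\qquad\langle W,Z\rangle\ge\rho\sqrt{q/2}. \tag{7}$$

### C. Validity of the Competitor

Let $W'$ be $W$ with the lines of $\mathcal H$ set to zero. Every line of $W'$ has norm at most $\rho$. The next lemma is a weighted form of the orientation bound for sparse graphs [22].

**Lemma 2.** $\|W'\|\le2\rho\sqrt d$.

*Proof.* Repeatedly delete a line with at most $d$ remaining observed entries. This writes $W'=W^{(1)}+W^{(2)}$, where $W^{(1)}$ has at most $d$ nonzero entries per row and $W^{(2)}$ has at most $d$ per column. By Cauchy–Schwarz,
$$\|W^{(1)}y\|^2\le d\sum_{i,j}(W^{(1)}_{ij})^2y_j^2\le d\rho^2\|y\|^2.$$
The same bound holds for the transpose of $W^{(2)}$. ∎

The vector $u$ is supported on $\mathcal R_1$, so $(\mathbb Eu_i)^2\le r^{-1}\mathbb Eu_i^2$. Hence $\|\mathbb Eu\|\le r^{-1/2}$, and likewise for $v$. Since $u$ and $v$ are independent,
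$$\mathbb E[u^*W'v]\le2\rho\sqrt d/r.$$
By Markov's inequality, $u^*W'v<\rho\sqrt{q/2}$ except with probability $2\sqrt{2d/q}/r$.

Except with probability $h/r$, no line of $\mathcal H$ belongs to $\mathcal R_1$ or $\mathcal C_1$, and then $u^*Wv=u^*W'v$. Together with (7), this gives (5).

The hypothesis of Lemma 1 thus fails with probability at most
$$\mathbb P\{d(O)>d\}+\frac{2\sqrt{2d/q}}r+\frac hr+e^{-qh/4}.$$
This is strictly below the right side of (3), because $h/r\le1/(q\sqrt r)$ and $e^{-qh/4}\le1.5/(q\sqrt r)$.

For the nuclear norm, averaging gives fixed partitions that satisfy (3). For general $\Phi$, Fatou's lemma and the strict inequality first give a fixed $\delta>0$, and averaging then fixes the partitions. ∎

## VI. Conclusion

With a constant fraction of random errors, the best nonadaptive use of leverage scores in a weighted spectral plus $\ell_1$ program takes $\Theta(nr\log n+r^4)$ entries. Independent leveraged sampling misses the near-linear rate by a factor of order $r$, up to logarithms. Correlated sampling attains that rate up to rank $(n\log n)^{1/3}$.

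For general efficient decoders, our results suggest that the exponent of the additive term lies strictly above $3$ and is at most $4$. We do not determine it. We also leave open what can be gained by choosing observations adaptively.

## Appendix A. Proof of Theorem 2

For a matrix with singular vectors $U,V$, let $T=\{UY_1^*+Y_2V^*\}$ be its tangent space. Then $\mathcal P_{T^\perp}H=(\mathrm{Id}-UU^*)H(\mathrm{Id}-VV^*)$. Put $\chi_{ij}=-1$ on $\Omega$ and $\chi_{ij}=1$ elsewhere.

### 1) A fully observed rectangle

The next lemma uses the contraction argument familiar from $\ell_1$ subspace embeddings [14].

**Lemma 3.** *There are absolute $c_0,C_0>0$ with the following property. Consider a fully observed matrix with both dimensions at most $\min(m,n)$, where $m\ge\log n$. Suppose all $\|U_i\|^2$ and $\|V_j\|^2$ are at most $\eta\le c_0\theta^2/\log n$. With probability at least $1-n^{-5}$, every $H$ satisfies*
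$$\sum_{i,j}\chi_{ij}|H_{ij}|\ge\frac\theta2\|H\|_1-C_0\sqrt m\,\|\mathcal P_{T^\perp}H\|_*.$$

*Proof.* Let $\xi_{ij}$ indicate membership in $\Omega$, so that $\theta-\chi_{ij}=2(\xi_{ij}-q)$. Put
$$\mathcal K=\Big\{H:\tfrac\theta2\|H\|_1+C_0\sqrt m\|\mathcal P_{T^\perp}H\|_*\le1\Big\},\qquad g(\xi)=\sup_{H\in\mathcal K}2\sum_{i,j}(\xi_{ij}-q)|H_{ij}|.$$
By homogeneity it suffices to show $g\le1$.

Let $\mathcal E$ have independent uniform signs. Symmetrization and the contraction principle [15, Ch. 11], applied to the $1$-Lipschitz maps $x\mapsto\xi_{ij}|x|$, give $\mathbb Eg\le4\,\mathbb E\sup_{\mathcal K}\langle\mathcal E,H\rangle$. Also,
$$\langle\mathcal E,H\rangle\le\|\mathcal P_T\mathcal E\|_\infty\|H\|_1+\|\mathcal E\|\,\|\mathcal P_{T^\perp}H\|_*.$$
Since $\|\mathcal P_T(e_ie_j^*)\|_F^2\le2\eta$, Hoeffding's inequality gives $\mathbb E\|\mathcal P_T\mathcal E\|_\infty=O(\sqrt{\eta\log n})$. Moreover $\mathbb E\|\mathcal E\|=O(\sqrt m)$. Thus $\mathbb Eg=O(\sqrt{c_0}+1/C_0)$.

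For $H\in\mathcal K$,
$$\|H\|_F\le\sqrt{2\eta}\,\|H\|_1+\|\mathcal P_{T^\perp}H\|_*=O\!\left(\frac{\sqrt{c_0}+1/C_0}{\sqrt{\log n}}\right).$$
So $g$ is convex, with a Lipschitz constant $\beta$ of this order. A convex $\beta$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $1/2$ with probability at most $e^{-1/(8\beta^2)}$ [15, Theorem 6.10]. Take $c_0$ small and $C_0$ large. ∎

### 2) The sampling event

The matrix $U^*A_0^2U$ has mean $\mathrm{Id}$ and is a sum of independent positive semidefinite matrices of norm at most $1/K_0$. By the matrix Chernoff bound [16], it dominates $\frac12\mathrm{Id}$ except with probability $re^{-K_0/8}$. The same holds for $U^*A^2U$, $V^*B_0^2V$ and $V^*B^2V$.

Since $\sum_i\ell_i=2r$, scalar Chernoff bounds give $|I|,|J|\le4Kr$ and $|I_0|,|J_0|\le4K_0r$. All these events hold with probability $1-O(n^{-5})$, and they imply the stated sample count. Fix such a sample. The nonzero entries of $A,A_0,B,B_0$ lie in $[1,\sqrt n]$.

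For any diagonal $D$ with $U^*D^2U\succeq\frac12\mathrm{Id}$, an orthonormal basis $\widetilde U$ of the range of $DU$ satisfies
$$\|\widetilde U_i\|^2\le2D_{ii}^2\|U_i\|^2. \tag{8}$$
The hypothesis also gives $\|U_i\|^2,\|V_j\|^2\le1/K$. Lemma 3 therefore applies to $ALB$ on $I\times J$, with $\eta=2/K$ and $m=4Kr$. It also applies to $A_0L$ and $LB_0$ on their rectangles, with $\eta=2/K_0$ and $m=n$. Assume all three conclusions hold.

### 3) Optimality

Let $D_1LD_2=\widetilde U\widetilde\Sigma\widetilde V^*$. Its tangent space is $\widetilde T=D_1TD_2$. Given $H$, put
$$Y=D_1^{-1}\mathcal P_{\widetilde T^\perp}(D_1HD_2)D_2^{-1},\qquad Z=H-Y\in T,$$
$$\Delta=\|D_1YD_2\|_*,\qquad\Xi=\|A_0H\|_1+\|HB_0\|_1,\qquad G=\widetilde U\widetilde V^*.$$
The subgradient inequality for the nuclear norm and the triangle inequality give, for every $S$,
$$F(L+H)-F(L)\ge\langle G,D_1HD_2\rangle+\Delta+\sum_O\lambda_{ij}\chi_{ij}|H_{ij}|. \tag{9}$$

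*The loss term.* Because $I_0\subseteq I$ and $J_0\subseteq J$,
$$\|AYB\|_*\le\Delta,\qquad\|A_0Y\|_*,\ \|YB_0\|_*\le\sqrt n\,\Delta/\epsilon. \tag{10}$$
The matrices $AZB$, $A_0Z$ and $ZB_0$ lie in the tangent spaces of their rectangles. Lemma 3 now yields
$$\begin{aligned}\sum_O\lambda_{ij}\chi_{ij}|H_{ij}|&\ge\frac2K\|AHB\|_1+\frac{\tau\theta}2\Xi-\Big(\frac{8C_0}\theta\sqrt{\frac rK}+\frac{2C_0n\tau}\epsilon\Big)\Delta\\&\ge\frac2K\|AHB\|_1+\frac{\tau\theta}2\Xi-\frac\Delta2.\end{aligned} \tag{11}$$
The last step holds for large $C$, since $n\ge K\ge C\theta^{-2}r$.

*The tangent component.* Put $\Pi_1=U(A_0U)^\dagger A_0$ and $\Pi_2=B_0(V^*B_0)^\dagger V^*$. Then $(\mathrm{Id}-\Pi_1)Z(\mathrm{Id}-\Pi_2)=0$, so $Z=\Pi_1Z+(\mathrm{Id}-\Pi_1)Z\Pi_2$. Both pseudoinverses have norm at most $\sqrt2$. With (10), this gives
$$\|Z\|_F\le4\sqrt n\big(\|A_0Z\|_F+\|ZB_0\|_F\big)\le4\sqrt n\,\Xi+8n\Delta/\epsilon. \tag{12}$$

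*The subgradient term.* By (8), $|G_{ij}|\le2/K$ on $I\times J$. These entries contribute at most $\frac2K\|AHB\|_1$ to $|\langle G,D_1HD_2\rangle|$.

Let $G'$ be the rest of $G$. Off $I\times J$ we have $|G_{ij}|\le\sqrt2\,\epsilon$ by (8), and $(D_1)_{ii}(D_2)_{jj}\le\epsilon\sqrt n$. Writing $H=Y+Z$ and using (12),
$$\begin{aligned}|\langle G',D_1HD_2\rangle|&\le2n\epsilon\Delta+2n^{3/2}\epsilon^2\|Z\|_F\\&\le18n^{5/2}\epsilon\Delta+8n^2\epsilon^2\Xi\le\frac\Delta4+\frac{\tau\theta}4\Xi.\end{aligned}$$

Substituting these bounds and (11) into (9) gives
$$F(L+H)-F(L)\ge\frac\Delta4+\frac{\tau\theta}4\Xi.$$
If the right side is zero, then $Y=0$, and $Z=0$ by (12). So $L$ is the unique minimizer. ∎

## Appendix B. Proof of Proposition 1

We use a signed version of the block example in [21]. Multiply the rows of the matrix $L_1$ from Section V by independent uniform signs. On $\Omega$, let $S=-2L$ inside the blocks and $S=1$ outside them. Reveal the partitions to the decoder.

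Suppose row $i$ has $k_i$ observations inside its block. The decoder sees $k_i$ copies of its sign, each flipped with probability $q$. The optimal guess is wrong with probability at least $q^{k_i}/2$. These experiments are independent across rows. By convexity, all signs are guessed correctly with probability at most
$$\exp\Big(-\tfrac12\sum_iq^{k_i}\Big)\le\exp\big(-nq^{\bar k}/2\big),\qquad\bar k=\frac1n\sum_ik_i.$$

We have $\mathbb E\bar k\le N/(nr)$, so $\bar k\le4N/(nr)$ with probability at least $3/4$. If $N<nr\log n/(8\log(1/q))$, then $q^{\bar k}\ge n^{-1/2}$ on this event. The average success probability is then at most $1/4+e^{-\sqrt n/2}<1/2$. ∎

## Appendix C. Proof of Theorem 3

Symbols introduced in this appendix are local to it.

### 1) A low-rank matrix without large nonzero rectangles

We use the following case of the Frankl–Rödl theorem [17, Theorem 1.4]. There is an absolute $c_1>0$ such that, for all large $w$ divisible by $4$, any sets $\mathcal A,\mathcal B\subseteq\{0,1\}^w$ with $\langle x,y\rangle\ne w/4$ on $\mathcal A\times\mathcal B$ satisfy
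$$|\mathcal A||\mathcal B|\le4^we^{-c_1w}.$$
Shifted inner products were used by de Wolf [18] to obtain low-rank matrices whose supports are hard to cover by rectangles.

Fix such a $w$ with $4e^{-c_1w}\le(w+1)^{-14}$, and put $t=2^w$. For an integer $m\ge1$ let
$$\mathcal X=(\{0,1\}^w)^m,\qquad R=(w+1)^m,\qquad G(x,y)=\prod_{l=1}^m\big(\langle x^l,y^l\rangle-w/4\big).$$
The function $G$ is symmetric. Each $G(\cdot,y)$ is affine in every $x^l$. It therefore lies in the span of $R$ fixed characters of $\mathcal X$, which are $\pm1$-valued and orthonormal for the uniform measure. The set $\mathcal V$ of values of $G$ contains $0$ and has size at most $(m+1)^{w+1}$.

For $y$ uniform in $\mathcal X$, define
$$\omega(x_1,\dots,x_t)=\Pr_y\{G(x_i,y)\ne0\text{ for all }i\le t\}.$$

**Lemma 4.** *For independent uniform $x_1,\dots,x_t$, we have $\Pr\{\omega>R^{-3}\}\le R^{-11t}$.*

*Proof.* The moment $\mathbb E\omega^t$ is the probability that $G(x_i,y_j)\ne0$ for all $i,j\le t$, with all $2t$ points independent.

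For $m=1$, this event places the points in a rectangle $\mathcal A\times\mathcal B$ with no zero. There are at most $4^{2^w}=4^t$ rectangles. Each one without a zero contains the points with probability at most $e^{-c_1wt}$. So $\mathbb E\omega^t\le(w+1)^{-14t}$.

The $m$ factors are independent, so in general $\mathbb E\omega^t\le R^{-14t}$. Apply Markov's inequality. ∎

Take the largest $m$ with $R\le r^{1/(11t)}$, and put $c=1/(22t)$ and $\gamma=R^2/r$. For large $r$ we have $r^c\le R$, and hence
$$\gamma\le R^{2-11t},\qquad n\gamma^2\le R^5,\qquad|O|\gamma^3\le R^8,\qquad|\mathcal X|\le r^{1/11}. \tag{13}$$
Also $a:=|\mathcal V|/q=(\log r)^{O(1)}$.

### 2) The planted matrix

Regard the rows and columns as $2n$ vertices. Independently, each vertex $v$ is *planted* with probability $\gamma$, and a planted vertex receives a uniform label $x_v\in\mathcal X$. Other vertices receive the label $\star$, and $G$ is defined to be zero when either argument is $\star$.

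Let $L^\circ$ be a fixed block diagonal matrix with $r$ equal all-ones blocks. Put $B_{ij}=G(x_i,x_j)$ for row vertex $i$ and column vertex $j$, and let $L=L^\circ+B$.

By Chernoff bounds and (13), the following hold with probability $1-o(1)$, for rows and for columns:

- every label in $\mathcal X$ occurs at least $\gamma n/(2|\mathcal X|)$ times;
- at most a fraction $r^{-1/2}$ of each block of $L^\circ$ is planted.

Then $B\ne0$ and $|\operatorname{rank}L-r|\le R=o(r)$.

Write a vector in the column space of $L$ as $\varphi=\varphi^\circ+\varphi'$. Here $\varphi^\circ$ is constant on blocks, and $\varphi'$ is a combination of the $R$ characters on the planted rows and zero elsewhere. If $\alpha$ is its coefficient vector, then $|\varphi'_i|^2\le R\|\alpha\|^2$ and $\|\varphi'\|^2\ge\gamma n\|\alpha\|^2/2$. Therefore
$$|\varphi_i^\circ|^2\le\frac rn\|\varphi^\circ\|^2,\qquad|\varphi'_i|^2\le\frac{2r}{Rn}\|\varphi'\|^2,\qquad|\langle\varphi^\circ,\varphi'\rangle|\le r^{-1/4}\|\varphi^\circ\|\|\varphi'\|.$$
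It follows that $|\varphi_i|^2\le(1+o(1))(r/n)\|\varphi\|^2$. The row space is treated in the same way. This proves (a).

### 3) The error values

View $O$ as a bipartite graph. Call a vertex *heavy* if its degree exceeds $\Delta=\gamma^{-2}/R$, and *light* otherwise. By (13), there are at most $2R^9/\gamma$ heavy vertices.

Let $\mathcal G$ be the event that at most $R^{10}$ heavy vertices are planted, and that $\omega\le R^{-3}$ for the labels of every $t$ of them. Markov's inequality and Lemma 4 give
$$\Pr(\mathcal G)\ge1-2/R-R^{-t}.$$
This event depends only on the labels of heavy vertices.

Subtract $L^\circ$ from the data. Under each hypothesis we draw $Z\in\mathcal V^O$ independently of $\Omega$, and replace the entry at each $e\in\Omega$ by $Z_e$. Under $\mathbb Q$, the vector $Z$ is uniform. Thus $\mathbb Q$ is the image of the uniform law under the channel $\mathcal T$ that independently keeps each coordinate with probability $q$ and otherwise sets it to zero.

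For $b,z\in\mathcal V$ define
$$h_b(z)=\frac{1-q}q|\mathcal V|\big(\mathbf 1_{z=b}-\mathbf 1_{z=0}\big).$$
This function has mean zero, satisfies $|h_b|\le a$, and vanishes when $b=0$. On one coordinate, $\mathcal T$ maps the signed density $1+h_b$ to
$$(1-q)\delta_b+q\,\mathrm{Unif}(\mathcal V). \tag{14}$$

For a light vertex $u$, let $E_u$ be its set of edges to heavy vertices. These sets are disjoint. For nonempty $J\subseteq E_u$ put
$$\psi_{u,J}(z)=\mathbb E_y\prod_{e=\{u,v\}\in J}h_{G(x_v,y)}(z_e),$$
with $y$ uniform in $\mathcal X$. This vanishes unless all heavy endpoints of $J$ are planted. We always have $|\psi_{u,J}|\le a^{|J|}$. On $\mathcal G$,
$$|\psi_{u,J}|\le R^{-3}a^{|J|}\qquad\text{if }|J|\ge t. \tag{15}$$

Under $\mathbb P$, on $\mathcal G$, draw $Z_{E_u}$ for each unplanted light vertex $u$ from the density
$$\pi_u=1-\frac\gamma{1-\gamma}\sum_{J\subseteq E_u,\ 0<|J|<t}\psi_{u,J}.$$
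It has mean one. It is nonnegative because the subtracted term is at most $2\gamma(R^{10}a)^t=o(1)$ in absolute value. Draw these groups independently, and draw all other coordinates uniformly and independently. Off $\mathcal G$, take $Z$ uniform.

This cancellation follows the idea of moment matching [19] and of the adjusted planted biclique distributions in [20].

By (14), the data law given $\mathcal G$ is the image under $\mathcal T$ of the signed density
$$\Psi(z)=\mathbb E\Big[\prod_{e\in O}\big(1+h_{B_e}(z_e)\big)\prod_{u\text{ light, unplanted}}\pi_u(z)\ \Big|\ \mathcal G\Big].$$
For fixed labels, the nonconstant factors involve disjoint variables, because $B_e=0$ on $E_u$ when $u$ is unplanted. Expand $\Psi=\sum_{E\subseteq O}\Psi_E$ according to the set of variables in each term. Then $\Psi_\emptyset=1$, and $\Psi_E$ has mean zero in each variable of $E$. In particular, the $\Psi_E$ are orthogonal.

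If $f$ has degree at most $D$, so does $z\mapsto\mathbb Ef(\mathcal Tz)$. The variance of this function under the uniform law is at most $\operatorname{Var}_{\mathbb Q}f$. Cauchy–Schwarz gives
$$\big|\mathbb E_{\mathbb P}[f\mid\mathcal G]-\mathbb E_{\mathbb Q}f\big|^2\le\operatorname{Var}_{\mathbb Q}f\sum_{0<|E|\le D}\|\Psi_E\|_\infty^2. \tag{16}$$

### 4) Bounding the expansion

Call a light vertex of $E$ *outer* if all its edges in $E$ lead to heavy vertices.

**Lemma 5.** *If $E$ has $k$ vertices, of which $k_0$ are outer, then $\|\Psi_E\|_\infty\le2a^{|E|}\gamma^kR^{-3k_0}$.*

*Proof.* Fix the heavy labels in $\mathcal G$. The light labels remain independent.

The label of an outer vertex $u$ affects only the factor in the variables $J=E\cap E_u$. Averaging this factor over the label gives
$$\gamma\psi_{u,J}-(1-\gamma)\frac\gamma{1-\gamma}\psi_{u,J}\mathbf 1_{|J|<t}=\gamma\psi_{u,J}\mathbf 1_{|J|\ge t}.$$
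By (15), this is at most $\gamma R^{-3}a^{|J|}$ in absolute value.

The resulting product vanishes unless all the other $k-k_0$ vertices are planted. Indeed, an unplanted heavy vertex makes every factor involving one of its edges zero. A light vertex that is not outer has an edge $e\in E$ to another light vertex, and $h_{B_e}=0$ if it is unplanted.

The remaining factors are bounded by $a$ per edge. Given $\mathcal G$, those $k-k_0$ vertices are all planted with probability at most $\gamma^{k-k_0}/\Pr(\mathcal G)\le2\gamma^{k-k_0}$. ∎

Divide the vertices of $E$ into pieces, weighted as follows:

- a single heavy vertex has weight $\gamma^2$;
- a single outer vertex has weight $\gamma^2R^{-6}$;
- a component of $j\ge2$ vertices in the light–light edges of $E$ has weight $\gamma^{2j}$.

By Lemma 5, $\|\Psi_E\|_\infty^2$ is at most $4a^{2|E|}$ times the product of these weights.

By (13), all possible pieces of size one have total weight at most
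$$2R^9\gamma+2n\gamma^2R^{-6}\le4/R.$$

A piece of size $j\ge2$ is specified by a rooted plane tree on $j$ vertices, the image of its first edge, and at most $\Delta$ choices for each further vertex. Such pieces have total weight at most
$$4^j\cdot2|O|\,\Delta^{j-2}\gamma^{2j}\le2R^{10}\gamma\,(4/R)^j\le(4/R)^j.$$
An integer $k$ has at most $2^k$ compositions. So collections of pieces with $k$ vertices in all have total weight at most $(8/R)^k$.

An edge set in (16) has $k\le2D$ vertices and at most $\min(k^2,D)\le k\sqrt D$ edges. For a fixed vertex set, the sum of $a^{2|E|}$ over these edge sets is at most
$$(1+4D^2a^2)^{k\sqrt D}=R^{o(1)\,k}.$$
Here we used $\log R=\Theta(\log r)$ and $\sqrt D\log\log r=o(\log r)$. The sum in (16) is therefore at most
$$4\sum_{k\ge2}\big(8R^{-1+o(1)}\big)^k=o(1).$$
This proves (b). ∎

**Remark 6.** These two hypotheses are easy to separate with unlimited computation. Observe a square submatrix of side $\lceil r^{1.1}\rceil$ and subtract $L^\circ$. By (13), each label appears polynomially often on each side, and no vertex is heavy. Under $\mathbb P$, with high probability, some square of side $\lceil\log^2r\rceil$ has more than half of its entries nonzero. Under $\mathbb Q$, Hoeffding's inequality and a union bound exclude such a square. Thus $O(r^{2.2})$ entries suffice for an exhaustive test, while low-degree tests fail on every pattern of $r^{3+2c}$ entries.
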